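\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Value Function Bounds for Cache-Assisted Multicast via Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, the bounds of Lv, Huang and Wang on the linear approximation of value functions in cache-assisted downlink multicast are given a short proof and one necessary correction. Specifically, each segment missing from a cache node receives a deadline, namely the request at which it would be delivered if nothing else were missing. The upper bound follows by adding up the cost of meeting these deadlines, and the lower bound by dropping nonnegative terms. No induction on the cache nodes and no Bellman's equation is needed. In the original model, with finite mean delivery cost and any user distribution, the lower bound is proved for arbitrary coverage regions. The upper bound is proved when users almost surely lie in at most one region. It was originally stated without this condition, but we show that it then fails, and we prove a version with an explicit overlap term that holds for arbitrary regions. The same argument bounds the optimal cost under Poisson requests.
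\end{abstract}

\section{Introduction}

A base station (BS) that serves a user by multicast can spend extra resource so that cache nodes decode the same data and serve later users. The resulting dynamic program has exponentially many states. Lv, Huang and Wang \cite{LHW} approximate its value function by a sum with one term for each segment missing from each cache node. Their main analytical guarantee \cite[Lemma 6]{LHW} has two parts. First, the approximation is an upper bound on the true value. Second, if the coverage regions do not overlap, the same sum with one-request terms is a lower bound. In this paper, we derive both parts from a single identity for the cost of one request. The derivation also shows that the no-overlap condition belongs to the first part and not to the second.

\subsection{Related Works}

The bounds first appeared in the conference paper \cite[Lemma 5]{LHWconf} with an informal justification. It observes that the excess cost comes from cache misses and from resource spent on reaching cache nodes, and that one multicast can reach several nodes. We use both observations. However, that justification constructs no policy, and it does not use the no-overlap condition without which the upper bound is false.

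The proof in the last appendix of \cite{LHW} is the closest earlier work. For the upper bound, it fixes a segment and proceeds by induction on the number of nodes that lack it. Each step merges two optimal policies by a three-case rule on the user's location. The cost inequality for the merged policy and the extension to several segments are both asserted without derivation. The lower bound is obtained separately, by subtracting two Bellman's equations. The idea of building a policy from policies for smaller states is taken from this proof.

The journal version \cite{LHWjournal} states the bounds in a model where the regions are assumed disjoint throughout, and the extension to limited cache space \cite{LWCGT} keeps this assumption. Our comparison of proofs is with \cite{LHW} and \cite{LHWconf}; we have not examined the proof given in \cite{LHWjournal}. A related additive approximation was used in \cite{SCL}. Comparing two controlled systems on a common sample path is a standard technique (see, e.g., \cite{CF}). The terms ``rent'' and ``price'' below come from the rent-or-buy problem, which goes back to \cite{KMRS}. No result of these papers is used in our proofs.

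\subsection{Our Contributions}

The results concern the model of \cite{LHW} without proactive placement, with finite mean delivery cost.
\begin{itemize}
\item We prove both bounds for all nodes and segments at once (Theorem \ref{thm:main}). Our accounting retains only one number from each single-segment run, the time at which the missing segment is delivered. This removes the induction, the three-case merging of policies and the separate step for several segments. Neither Bellman's equation nor the existence of optimal policies is used.

\item For non-overlapping regions, Theorem \ref{thm:main} is exactly the pair of bounds in \cite[Lemma 6]{LHW}. For overlapping regions, it gives a lower bound, where \cite{LHW} has none, and adds an explicit term to the upper bound. This departure from the printed statement is unavoidable: the uncorrected upper bound holds for all states and horizons if and only if the overlap has probability zero (Corollary \ref{cor:overlap}).

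\item The argument works on each sample path, so it also applies to a Poisson number of requests (Corollary \ref{cor:poisson}).
\end{itemize}

Section \ref{sec:model} recalls the model, and Section \ref{sec:cost} defines the value function and computes the cost of one request. The bounds are stated in Section \ref{sec:bounds} and carried over to Poisson requests in Section \ref{sec:poisson}. Section \ref{sec:con} concludes, and the main proof is in Appendix A.

\section{System Model}\label{sec:model}

\subsection{File Request Model}

Files are optimized separately in \cite{LHW}, so we fix one file, with $N_S$ segments of $R>0$ bits each. The $N_C$ cache nodes have coverage regions $\mathcal{C}_1,\dots,\mathcal{C}_{N_C}$, which may overlap.

At the $n$-th request, the BS observes the user's location $\mathbf{l}_n$. For each segment $s$, it also observes the large-scale gains (pathloss times shadowing) $\gamma_{n,s}>0$ of the user and $\gamma^i_{n,s}>0$ of each node $i$. These data are denoted by $\omega_n$. The sequence $\omega_1,\omega_2,\dots$ is independent and identically distributed, and the spatial distribution of users is arbitrary. The set of nodes covering the $n$-th user is
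\[
J_n=\{i:\mathbf{l}_n\in\mathcal{C}_i\}.
\]

\subsection{Cache Model}

\begin{Definition}[Cache State]
A pair $a=(i,s)$ is a \emph{hole} if node $i$ has not decoded segment $s$. The cache state is the set $A$ of holes. Segment $s$ is \emph{missed} at request $n$ in state $A$ if no node covering the user holds it, that is, if $J_n\times\{s\}\subseteq A$.
\end{Definition}

As in \cite[Sections II-B and III-A]{LHW}, the BS multicasts exactly the missed segments, and the user obtains the others from cache nodes at no cost. A node that decodes a segment keeps it, and we say that the hole is \emph{filled}. Thus the cache state can only shrink.

\subsection{Physical Layer Model}

Sending one segment with power $P>0$ over $N>0$ symbols costs $(w_eP+w_t)N$, where $w_e,w_t>0$. A receiver with gain $\gamma$ decodes it if and only if
\[
N\phi(P\gamma)\ge R,\qquad
\phi(x)=\E_{\mathbf z}\left[\log_2\left(1+\frac{x\|\mathbf z\|^2}{N_T\sigma^2}\right)\right].
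\]
Here $\sigma^2$ is the noise power and $\mathbf z$ is a standard complex Gaussian vector over the $N_T$ antennas. Since $\phi$ is increasing, a transmission decoded by one receiver is decoded by all stronger ones. The least cost of reaching a receiver with gain $\gamma$ is
\[
c(\gamma)=\min_{P>0}\frac{R\,(w_eP+w_t)}{\phi(P\gamma)},
\]
which is positive and nonincreasing in $\gamma$. The minimum is attained, because the objective is continuous and, by $\phi(x)\le\log_2(1+x/\sigma^2)$, tends to infinity as $P\to0$ and as $P\to\infty$.

We assume throughout that $\E[c(\gamma_{1,s})]<\infty$ for every $s$. This says only that one request with empty caches has finite mean cost. Taking $P=1/\gamma$ shows that it holds whenever $\E[1/\gamma_{1,s}]<\infty$.

\section{Value Function and Per-Request Cost}\label{sec:cost}

\subsection{Problem Formulation}

\begin{Definition}[Multicast Policy]
An \emph{action} assigns to each missed segment a pair $(P,N)$ with which the user decodes it. A \emph{policy} is a measurable rule that selects an action from the request index $n$, the current cache state and $\omega_n$.
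\end{Definition}

\begin{Problem}[Fixed Number of Requests]
Given $k\ge1$ and an initial state $A$, minimize over all policies the expected total cost of requests $1,\dots,k$. The infimum is denoted by $V_k(A)$.
\end{Problem}

In the notation of \cite{LHW}, $V_k$ is the value function $\widetilde V_{N_R-n+1}$ with $k=N_R-n+1$ requests remaining. The states $\emptyset$ and $\{(i,s)\}$ are the reference states $\widetilde S_f^*$ and $\widetilde S_f^{i,s}$.

\subsection{Cost of One Request}

Let $I(\cdot)$ be the indicator function and let $u_{n,s}=c(\gamma_{n,s})$. The least cost of serving the $n$-th user in state $A$ is
\[
U_n(A)=\sum_s u_{n,s}\,I\big(J_n\times\{s\}\subseteq A\big).
\]
Splitting this sum according to whether $|J_n|$ is $0$, $1$ or larger gives the identity
\begin{equation}\label{eq:split}
U_n(A)=b_n+\sum_{a\in A}r_{n,a}+\theta_n(A),
\end{equation}
where
\[
b_n=I(J_n=\emptyset)\sum_s u_{n,s},\qquad
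r_{n,(i,s)}=I(J_n=\{i\})\,u_{n,s},\qquad
\theta_n(A)=I(|J_n|\ge2)\,U_n(A).
\]
We call $r_{n,a}$ the \emph{rent} of the hole $a$. All terms are nonnegative and integrable. The overlap term $\theta_n(A)$ is nondecreasing in $A$ and vanishes when $|A|\le1$. Finally, the \emph{price} of a hole is
\[
p_{n,(i,s)}=\max\{c(\gamma^i_{n,s})-u_{n,s},\,0\}.
\]

\begin{Lemma}[Cost of Filling Holes]\label{lem:cost}
Consider request $n$ in state $A$.
\begin{itemize}
\item[(i)] Every action costs at least $U_n(A)$, and at least $U_n(A)+p_{n,a}$ if it fills the hole $a$.
\item[(ii)] Let $D\subseteq A$ be a set of holes whose segments are missed. Then some action fills all of $D$, and possibly other holes, at cost at most $U_n(A)+\sum_{a\in D}p_{n,a}$.
\end{itemize}
\end{Lemma}

\begin{proof}
A missed segment $s$ costs at least $u_{n,s}$. If node $i$ also decodes it, it costs at least $\max\{u_{n,s},c(\gamma^i_{n,s})\}=u_{n,s}+p_{n,(i,s)}$. This gives (i). For (ii), send each missed segment $s$ at least cost to the weakest among the user and the nodes $i$ with $(i,s)\in D$. All of them decode it. The cost exceeds $u_{n,s}$ by the largest of these nodes' prices (zero if there are none), which is at most their sum.
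\end{proof}

\section{Bounds on the Linear Approximation}\label{sec:bounds}

\subsection{Upper and Lower Bounds}

The linear approximation proposed in \cite{LHW} is
\[
\widehat V_k(A)=V_k(\emptyset)+\sum_{a\in A}\Delta_k(a),\qquad\text{where}\quad
\Delta_k(a)=V_k(\{a\})-V_k(\emptyset).
\]
Let $\Theta(A)=\E[\theta_1(A)]\ge0$. It is zero for every $A$ when the regions do not overlap.

\begin{Theorem}[Value Function Bounds]\label{thm:main}
In the model of Section \ref{sec:model}, with arbitrary coverage regions and user distribution, every $k\ge1$ and every state $A$ satisfy
\begin{align}
V_k(A)&\ge V_k(\emptyset)+\sum_{a\in A}\Delta_1(a)+\Theta(A),\label{eq:lower}\\
V_k(A)&\le V_k(\emptyset)+\sum_{a\in A}\Delta_k(a)+k\,\Theta(A).\label{eq:upper}
\end{align}
\end{Theorem}

\begin{proof}
See Appendix A.
\end{proof}

When $\Theta(A)=0$, these are the two inequalities of \cite[Lemma 6]{LHW}. They then give the error estimate of that paper,
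\[
0\le \widehat V_k(A)-V_k(A)\le\sum_{a\in A}\big(\Delta_k(a)-\Delta_1(a)\big).
\]
Moreover, since $\Theta(A)\ge0$, the lower bound of \cite{LHW} holds without its no-overlap hypothesis.

\subsection{Effect of Overlapping Coverage}

In \cite{LHW}, the inequality $V_k\le\widehat V_k$ is stated with no condition on the regions. The condition it needs is as follows.

\begin{Corollary}[Validity of the Uncorrected Upper Bound]\label{cor:overlap}
For a given state $A$, the inequality $V_k(A)\le\widehat V_k(A)$ holds for all $k\ge1$ if and only if $\Theta(A)=0$. It holds for all $k\ge1$ and all $A$ if and only if $\Pr(|J_1|\ge2)=0$.
\end{Corollary}

\begin{proof}
Both conditions are sufficient by \eqref{eq:upper}. For $k=1$, the bounds \eqref{eq:lower} and \eqref{eq:upper} coincide and give $V_1(A)=\widehat V_1(A)+\Theta(A)$, so $\Theta(A)=0$ is necessary. If $A$ is the state with all caches empty, then $\Theta(A)=\E[I(|J_1|\ge2)\sum_s u_{1,s}]$, which is positive whenever $\Pr(|J_1|\ge2)>0$.
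\end{proof}

\begin{Example}[Failure at Every Horizon]
Take one segment and two nodes, and let all users lie in $\mathcal C_1\cap\mathcal C_2$. If at most one node lacks the segment, the BS never transmits. Hence $\widehat V_k$ is identically zero. If both nodes lack it, the BS must serve the first user, so $V_k(A)\ge\E[u_{1,1}]>0$ for every $k\ge1$.
\end{Example}

If the model is changed so that each location is assigned to at most one node, the effective regions are disjoint. Theorem \ref{thm:main} then gives the uncorrected upper bound for every deployment.

\section{Bounds with a Random Number of Requests}\label{sec:poisson}

Now let requests arrive in $[0,T]$ as a Poisson process of intensity $\lambda>0$, independent of $(\omega_n)$, and let $K$ be their number. A policy may also use the remaining lifetime. Let $W(A)$ be the infimum of the expected total cost from state $A$.

\begin{Corollary}[Lifetime Cost]\label{cor:poisson}
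We have $W(\emptyset)=\lambda T\,V_1(\emptyset)$, and every state $A$ satisfies
\begin{align*}
W(A)&\ge W(\emptyset)+(1-e^{-\lambda T})\Big(\sum_{a\in A}\Delta_1(a)+\Theta(A)\Big),\\
W(A)&\le W(\emptyset)+\sum_{a\in A}\big(W(\{a\})-W(\emptyset)\big)+\lambda T\,\Theta(A).
\end{align*}
\end{Corollary}

\begin{proof}
See Appendix B.
\end{proof}

In \cite[Section IV-D]{LHW}, lifetime bounds are obtained by identifying $W(A)$ with $\E[V_K(A)]$, where $V_0=0$, and averaging the fixed-horizon bounds. Corollary \ref{cor:poisson} contains the resulting lower bound. However, the identification lets the BS know $K$ in advance, and in \cite[Lemma 2]{LHWjournal} the average is only claimed to be a lower bound. The next example shows that our upper bound cannot be replaced by $\E[\widehat V_K(A)]$.

\begin{Example}[Unknown Number of Requests]
Take one segment and one empty node covering all users, so that $|A|=1$ and $\widehat V_k(A)=V_k(A)$. Let the user's gain be a constant $\gamma$ and the node's gain $2\gamma/3$. Rescaling the power shows that $c(\gamma)<c(2\gamma/3)\le\frac32c(\gamma)$. Thus the delivery cost $u$ and the price $p$ satisfy $0<p<u$. It follows that $V_1(A)=u$ and $V_k(A)=u+p$ for $k\ge2$, and that every policy pays at least $V_K(A)$ on every path.

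Filling the hole at the first request wastes at least $p$ if $K=1$. Leaving it wastes at least $u-p$ if $K\ge2$. Given a first arrival before time $T$, both events have positive probability. Hence $W(A)>\E[\widehat V_K(A)]$.
\end{Example}

\section{Conclusion}\label{sec:con}

The value function bounds of \cite{LHW} rest on two facts: without overlap the rents of the holes add up, and one multicast pays only the largest of their prices. Giving each hole its own deadline turns these facts into a direct proof. The lower bound holds for arbitrary coverage regions. The upper bound holds as printed when the overlap has probability zero, and with the added term $k\Theta(A)$ in general.

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

Let $B=\sum_{n=1}^k b_n$. By Lemma \ref{lem:cost} with $D=\emptyset$, the cheapest action at request $n$ in state $A$ costs exactly $U_n(A)$. Hence all values are finite, $V_k(\emptyset)=\E[B]$, and $\Delta_1(a)=\E[r_{1,a}]$ by \eqref{eq:split}.

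\subsubsection*{1) Lower Bound}
Any policy pays at least $U_1(A)$ at the first request and at least $b_n$ at each later request $n$. By \eqref{eq:split}, its total cost is at least
\begin{equation}\label{eq:pathlower}
B+\sum_{a\in A}r_{1,a}+\theta_1(A).
\end{equation}
Taking expectations gives \eqref{eq:lower}.

\subsubsection*{2) Upper Bound}
For each $a\in A$, take any policy $\pi_a$ and run it from the state $\{a\}$ on $\omega_1,\dots,\omega_k$. Let $G_a$ be its total cost. Let the \emph{deadline} $\tau_a$ be the request at which it fills $a$, with $\tau_a=\infty$ if it never does. By Lemma \ref{lem:cost}(i) and \eqref{eq:split},
\begin{equation}\label{eq:single}
G_a-B\ \ge\ \sum_{n=1}^k\Big(r_{n,a}\,I(n\le\tau_a)+p_{n,a}\,I(n=\tau_a)\Big).
\end{equation}

Now start from $A$, on the same observations. At request $n$, in the current state $A_n\subseteq A$, take the action of Lemma \ref{lem:cost}(ii) for
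\[
D_n=\big\{a\in A_n:\ \text{the action }\pi_a(n,\{a\},\omega_n)\text{ fills }a\big\}.
\]
This is allowed, because a segment missed in state $\{a\}$ is also missed in every state containing $a$. The action depends only on $(n,A_n,\omega_n)$, so it defines a policy.

Each hole $a$ is filled at request $\tau_a$ at the latest. So $a\in A_n$ implies $n\le\tau_a$, and hence $a\in D_n$ implies $n=\tau_a$. By \eqref{eq:split}, \eqref{eq:single} and $\theta_n(A_n)\le\theta_n(A)$, the total cost $G$ of this policy satisfies
\begin{align}
G&\le\sum_{n=1}^k\Big(b_n+\sum_{a\in A_n}r_{n,a}+\sum_{a\in D_n}p_{n,a}+\theta_n(A_n)\Big)\nonumber\\
&\le B+\sum_{a\in A}(G_a-B)+\sum_{n=1}^k\theta_n(A).\label{eq:pathupper}
\end{align}
Taking expectations, and then the infimum over each $\pi_a$, gives \eqref{eq:upper}. \hfill$\square$

\section*{Appendix B: Proof of Corollary \ref{cor:poisson}}

Repeat Appendix A with $K$ in place of $k$, and include the remaining lifetime in each observation. The policy constructed there consults $\pi_a$ only on the current observation, so it needs no knowledge of $K$. Inequality \eqref{eq:pathupper} holds on every path. The bound \eqref{eq:pathlower} holds on every path with $K\ge1$, and the cost and $B$ are both zero when $K=0$. Since $K$ is independent of $(\omega_n)$,
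\[
W(\emptyset)=\E[B]=\lambda T\,V_1(\emptyset),\qquad
\E\Big[\sum_{n=1}^K\theta_n(A)\Big]=\lambda T\,\Theta(A),
\]
and the event $\{K\ge1\}$, of probability $1-e^{-\lambda T}$, is independent of $\omega_1$. Taking expectations and infima gives both bounds. \hfill$\square$

\end{document}
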